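# A SAMPLING THEOREM FOR E($n$)-STEERABLE KERNELS ON THE VOXEL GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Steerable kernels for any compact $G\le \mathrm O(n)$ can be built from a single basis of Gaussian rings and band-limited spherical harmonics, which is then sampled on a grid. We determine how much of this basis survives the sampling, in every dimension and for every ring spacing up to one voxel. A ring which is the nearest one to $N$ grid points is free of aliasing up to frequency $N^{1/(n-1)-\varepsilon}$, and it represents every filter on these points from frequency $N^{1/(n-1)+\varepsilon}$ on. It follows that equally spaced Gaussian rings span all filters on a cube at essentially the lowest frequency that any radial profiles allow. Both results come from a formula, accurate up to polylogarithmic factors, for the rank of the spherical harmonics on an *arbitrary* set of grid points at an *arbitrary* band-limit. Equivalently, we find the Hilbert function of every set of rational points of bounded height from its covers by varieties of low degree.

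## 1 INTRODUCTION

Euclidean steerable CNNs achieve equivariance by convolving with $G$-*steerable* kernels. Cesa et al. (2022) construct these kernels, for any compact $G\le\mathrm O(n)$, from one $\mathrm O(n)$-steerable basis $\mathcal B$ of scalar filters. Each element of $\mathcal B$ is a Gaussian ring multiplied by a spherical harmonic. All decisions about discretization are then decisions about $\mathcal B$: how many rings to use, and which frequencies to keep on each ring.

A network only sees the values of its kernels on $\mathbb Z^n$, and this can cause two problems. If the band-limits are high, different filters have the same samples. This is *aliasing* in its exact form, and it means that the rotation of a sampled filter is no longer defined. If the band-limits are low, the basis is *incomplete* and misses some discrete filters. We ask: **at which band-limit does aliasing begin, and at which does the sampled basis become complete?**

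On a ring of radius $R$, neighboring voxels are an angle of about $1/R$ apart, so Nyquist's rule suggests a frequency of order $R$. Counting dimensions suggests $N^{1/(n-1)}$, where $N$ is the number of grid points assigned to the ring. When the rings are close together, the second value is much smaller. It would be correct for points in general position, but grid points satisfy many algebraic relations, and it is not clear how much rank these destroy.

**Contributions and Outline** Theorem 2.1 shows that only relations of low degree matter. It gives the rank of the sampled harmonics on any set of grid points and at any band-limit, up to polylogarithmic factors. Sec. 3 applies it to the basis $\mathcal B$ and shows that the dimension count gives the correct exponent for both thresholds (Theorems 3.1 and 3.2). This yields the trade-off between radial and angular resolution for filters supported on a cube (Corollary 3.3). Sec. 4 compares the results with earlier work. All proofs are in the Appendix.

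## 2 THE THEORY OF SAMPLED STEERABLE BASES

### 2.1 BAND-LIMITED BASES ON A GRID

Let $n\ge2$, and let $\mathcal H_L$ be the span of the spherical harmonics of frequency at most $L$ on $\mathcal S^{n-1}$. Its dimension has order $(L+1)^{n-1}$.

**Steerable Basis** Fix a spacing $0<w\le1$, a width $\sigma>0$, and band-limits $L_0=0,L_1,\dots,L_M$. The basis $\mathcal B$ consists of the functions

$$\omega_i(|x|)\,Y(x/|x|),\qquad \omega_i(s)=e^{-(s-iw)^2/2\sigma^2},\qquad 0\le i\le M, \tag{1}$$

where $Y$ runs over a basis of harmonics of $\mathcal H_{L_i}$. At the origin, harmonics of positive frequency are set to zero. Given representations $\rho_{\rm in},\rho_{\rm out}$ of $G$, the construction of Cesa et al. (2022) returns a basis of the kernels which have entries in $\operatorname{span}\mathcal B$ and satisfy $K(g.x)=\rho_{\rm out}(g)K(x)\rho_{\rm in}(g)^{-1}$.

**Sampling** For a finite set $A\subset\mathbb Z^n\setminus\{0\}$, the sampling map is

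$$S_L^A:\mathcal H_L\to\mathbb R^A,\qquad Y\mapsto\big(Y(x/|x|)\big)_{x\in A}.$$

It is injective when there is no aliasing, and surjective when the harmonics are complete on $A$.

### 2.2 A RANK FORMULA FOR SPHERICAL HARMONICS ON GRID POINTS

Let $Z\subset\mathbb P^{n-1}(\mathbb Q)$ be the set of lines spanned by the points of $A$. Subvarieties of $\mathbb P^{n-1}$, taken over $\overline{\mathbb Q}$, correspond to algebraic cones. Given a bound $\Lambda_0\ge1$, we call a subvariety *simple* if it is irreducible and has degree at most $\Lambda_0$. Single points and $\mathbb P^{n-1}$ itself are simple.

**Covering Cost** A variety $W$ supports at most about $\deg W\cdot L^{\dim W}$ independent harmonics. We therefore define

$$\operatorname{cov}(Z,L)=\min\Big\{\sum_j\deg W_j\cdot L^{\dim W_j}\ :\ Z\subset\bigcup_jW_j,\ \text{all }W_j\text{ simple}\Big\}.$$

**Concentration** Let $\varrho(Z)$ be the least integer $\varrho\ge1$ such that $|Z\cap W|\le\deg W\cdot\varrho^{\dim W}$ for every simple $W$.

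**Theorem 2.1** (Rank of Sampled Harmonics). *There are constants $c_0,c$, depending only on $n$, with the following property. Let $A\subset\mathbb Z^n\cap[-R,R]^n$ be a non-empty set of non-zero points, no two on the same ray from the origin. Choose an integer $\lambda\ge2$ and a real $q\ge2$ with $q^\lambda\ge2^nR$, and put $\Lambda_0=\lambda^{c_0}$. Then:*

1. *For every $L\ge1$,*
$$(\lambda q)^{-c}\operatorname{cov}(Z,L)\ \le\ \operatorname{rank}S_L^A\ \le\ 2^n\operatorname{cov}(Z,L). \tag{2}$$
2. *The least $L$ for which $S^A_L$ is surjective lies between $\varrho(Z)/2-1$ and $(\lambda q)^c\varrho(Z)$.*

The proof is in Appendices B and C. Two choices of parameters are useful. With $q=2$ and $\lambda=n+\lceil\log_2R\rceil$, both the degrees and the loss are polylogarithmic in $R$. With $\lambda$ fixed and $q=2^nR^{1/\lambda}$, the degrees are bounded and the loss is $O(R^{c/\lambda})$.

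**Example 1: A Planar Slice** If $A$ lies in a plane through the origin, the harmonics restrict to trigonometric polynomials, and the rank is $\min(|A|,2L+1)$. The covering cost is $\min(|Z|,L)$, attained by single points or by one line.

**Example 2: Why the Grid Matters** Let $n=3$, and take $L^2$ real points on an irreducible curve of degree $d$, with $\Lambda_0<d\le L$. By Bézout's theorem, no simple curve covers more points than it costs, so the covering cost is $L^2$. The rank is at most $2d(L+1)$. Hence Eq. 2 is false for general real points, and the theorem implies that such sets do not occur on the grid once $L/d$ exceeds a power of $\log R$.

## 3 INSTANTIATION ON GAUSSIAN RINGS

A *shell* is a set $\{x\in\mathbb Z^n: a\le|x|<a+w\}$ with $a>0$ and $0<w\le1$. Two grid points on one ray differ in norm by at least $1$, so Theorem 2.1 applies to shells. Appendix D shows that they do not concentrate on cones of low degree, which gives the following result.

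**Theorem 3.1** (Sampling Theorem for Shells). *For $n\ge2$ and $\varepsilon>0$ there is a constant $C$ such that, for every shell $A$ with $N\ge1$ points, the map $S_L^A$ is*

- *injective if $L\le C^{-1}N^{\frac1{n-1}-\varepsilon}$;*
- *surjective if $L\ge C\,N^{\frac1{n-1}+\varepsilon}$.*

By the dimension count, the exponent $\frac1{n-1}$ cannot be improved in either statement.

We now assign each grid point to its nearest ring. Let $A_i=\{x\in\mathbb Z^n:(i-\frac12)w\le|x|<(i+\frac12)w\}$ and $N_i=|A_i|$. The filters are sampled on the ball $\Omega=A_0\cup\dots\cup A_M$, and rings with $N_i=0$ are dropped from $\mathcal B$. Although Gaussian rings overlap, their ranks can be bounded one at a time.

**Theorem 3.2** (Sampling Theorem for Steerable Kernels). *Let $w$ and $\sigma$ be algebraic numbers, and let $C$ be as in Theorem 3.1.*

1. *If $L_i\le C^{-1}N_i^{\frac1{n-1}-\varepsilon}$ for all rings $i\ge1$, then $\mathcal B$ is linearly independent on $\Omega$. So is the $G$-steerable kernel basis built from it, for every compact $G\le\mathrm O(n)$ and all $\rho_{\rm in},\rho_{\rm out}$.*
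2. *If $L_i\ge CN_i^{\frac1{n-1}+\varepsilon}$ for all rings $i\ge1$, then $\mathcal B$ spans $\mathbb R^\Omega$. If $G$ preserves $\mathbb Z^n$, the $G$-steerable basis spans all discrete $G$-steerable kernels on $\Omega$.*

Cesa et al. (2022) point out that filters on a cube can be more expressive than their filters on a ball, and that radial profiles other than Gaussians could be used. The next statement addresses both remarks.

**Corollary 3.3** (Radial and Angular Resolution). *Let $R\ge1$ and $M\ge\sqrt n\,R$ be integers, let $w=\sqrt n\,R/M$, and let $\sigma$ be algebraic. Put*

$$L_*=\left(\frac{R^n}{\min(M,R^2)}\right)^{\frac1{n-1}}.$$

*With a common band-limit $L\ge C_{n,\varepsilon}R^\varepsilon L_*$, the basis in Eq. 1 spans all filters on the cube $\{-R,\dots,R\}^n$. Conversely, if $\mathcal H_L$ and any $M+1$ radial profiles span these filters, then $M+1\ge R$ and $L+1\ge c_nL_*$, with $c_n>0$.*

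**Practical Example** For $n=3$, about $R$ rings need frequency $R^{1+o(1)}$, as Nyquist's rule suggests. With $R^{3/2}$ rings the frequency drops to $R^{3/4+o(1)}$, and with $R^2$ rings it drops to $R^{1/2+o(1)}$. More rings do not lower the exponent further.

**Limitations** The results concern exact ranks and say nothing about condition numbers or accuracy after training. They are asymptotic, and for $n=3$ the constant $C$ is ineffective because it uses Siegel's bound. Completeness of the $G$-steerable basis is only claimed for groups which preserve the grid.

## 4 RELATED WORKS

Weiler et al. (2018), Weiler & Cesa (2019) and Cesa et al. (2022) limit aliasing with frequency cut-offs chosen by hand. Sampling theorems on the sphere (Driscoll & Healy, 1994; McEwen & Wiaux, 2011) use specially designed nodes. For scattered nodes, Narcowich et al. (2007) interpolate at a frequency inversely proportional to the smallest angle between nodes. Even the thinnest shells can contain points at an angle of order $1/R$, so this approach does not go below $L\asymp R$.

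The closest result on sampling is due to Germain et al. (2024). When a shell lies on a single sphere, the surjectivity threshold equals the largest vanishing order of a Laplace eigenfunction on the torus. They bound it below by $N^{1/(n-1)}$ and above by $R$, up to constants, and conjecture that the lower bound is sharp. This is the thinnest case of Theorem 3.1, apart from the factor $N^\varepsilon$, which we do not remove. Thicker shells meet up to order $R$ spheres, and there one must interpolate directions rather than points of a quadric.

Our proof uses the determinant method (Bombieri & Pila, 1989; Heath-Brown, 2002; Salberger, 2007). Binyamini, Cluckers & Kato (2024) place the points of bounded height on a hypersurface of large degree $d$ on polylogarithmically many hypersurfaces of degree $d-1$. Dehennin (2026) extends this to any codimension by projection. We follow the first of these works in separating points of low and high multiplicity modulo many primes. The new feature of Proposition B.1 is that the auxiliary degree is governed by the degree of the *equations* of the variety, which can be as small as $d^{1/\mathrm{codim}}$. Theorem 2.1 needs this stronger bound.

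Several smaller ideas are also borrowed. Lemma B.3 uses the Frobenius argument of Hochster & Huneke (2002). Appendix C uses the finite-degree Zariski closure of Nie & Wang (2015), the greedy prices of Chvátal (1979), and a partition into independent sets as in Nagel & Trok (2020).

## 5 CONCLUSIONS

Up to polylogarithmic factors, the rank of sampled spherical harmonics is determined by cones of low degree. Shells do not concentrate on such cones, so the basis of Gaussian rings passes from alias-free to complete within a factor $N^{o(1)}$ of the dimension count. How the smallest singular value behaves between this threshold and the Nyquist frequency is left open.

## REFERENCES

- G. Binyamini, R. Cluckers, F. Kato. Sharp bounds for the number of rational points on algebraic curves and dimension growth, over all global fields. arXiv:2401.03982, 2024.
- E. Bombieri, J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.*, 1989.
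- G. Cesa, L. Lang, M. Weiler. A program to build E(n)-equivariant steerable CNNs. *ICLR*, 2022.
- M. Chardin. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bull. SMF*, 1989.
- M. Chardin, P. Philippon. Régularité et interpolation. *J. Algebraic Geom.*, 1999; erratum, 2002.
- V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 1979.
- L. Dehennin. Improved, sublinear projective Schwartz-Zippel and (sub)quadratic dimension growth bounds in arbitrary codimension. arXiv:2602.23942, 2026.
- J. Driscoll, D. Healy. Computing Fourier transforms and convolutions on the 2-sphere. *Adv. Appl. Math.*, 1994.
- P. Germain, I. Moyano, H. Zhu. On the vanishing of eigenfunctions of the Laplacian on tori. arXiv:2406.19925, 2024.
- M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque*, 1987.
- E. Grosswald. *Representations of Integers as Sums of Squares*. Springer, 1985.
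- D. R. Heath-Brown. The density of rational points on curves and surfaces. *Ann. Math.*, 2002.
- M. Hochster, C. Huneke. Comparison of symbolic and ordinary powers of ideals. *Invent. Math.*, 2002.
- J. McEwen, Y. Wiaux. A novel sampling theorem on the sphere. *IEEE Trans. Signal Process.*, 2011.
- U. Nagel, B. Trok. Segre's regularity bound for fat point schemes. *Ann. Sc. Norm. Super. Pisa*, 2020.
- F. Narcowich, X. Sun, J. Ward, H. Wendland. Direct and inverse Sobolev error estimates for scattered data interpolation via spherical basis functions. *Found. Comput. Math.*, 2007.
- Z. Nie, A. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *JCTA*, 2015.
- J. Pila. Density of integral and rational points on varieties. *Astérisque*, 1995.
- P. Salberger. On the density of rational and integral points on algebraic varieties. *J. Reine Angew. Math.*, 2007.
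- F. Vermeulen. Dimension growth for affine varieties. arXiv:2311.05433, 2023.
- M. Weiler, G. Cesa. General E(2)-equivariant steerable CNNs. *NeurIPS*, 2019.
- M. Weiler, M. Geiger, M. Welling, W. Boomsma, T. Cohen. 3D steerable CNNs. *NeurIPS*, 2018.

# APPENDIX

Section A translates ranks into Hilbert functions. Section B shows that the grid points on a variety of high degree satisfy an additional equation. Section C derives Theorem 2.1 from this. Section D proves Theorem 3.1, and Section E proves Theorem 3.2 and Corollary 3.3.

## A PRELIMINARIES ON HILBERT FUNCTIONS

Put $r=n-1$. Varieties are reduced and taken over $\overline{\mathbb Q}$, and a *form* is a homogeneous polynomial. For $X\subset\mathbb P^r$, we write $\widehat X$ for its affine cone and $h_X(t)$ for the dimension of the space of forms of degree $t$ restricted to $X$. A rational point has *height* at most $R$ if it has integer coordinates in $[-R,R]$. We use three facts.

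**(H1)** (Chardin, 1989) If $X$ has pure dimension $k$, then $h_X(t)\le\deg X\binom{t+k}k\le\deg X\cdot(t+1)^k$.

**(H2)** (Chardin & Philippon, 1999) Let $X$ be a union of $k$-dimensional irreducible components of the common zero set of some forms of degree at most $D$. Put $m=(r-k)(D-1)$. Then $h_X(t)\ge\deg X\binom{t-m+k}k$ for $t>m$. In particular,
$$h_X(2rD)\ge\deg X\cdot(rD)^k/k!\ge\deg X\cdot D^k.$$

**(H3)** For positive integers $a,t$ and any $X$, we have $h_X(at)\le a^rh_X(t)$.

To see (H3), pass to an affine chart which meets every component of $X$. Then $h_X(t)$ counts the standard monomials of degree at most $t$ for a graded monomial order. These monomials are closed under taking divisors, and the map $\alpha\mapsto\lfloor\alpha/a\rfloor$ on exponents is at most $a^r$-to-one.

The space $\mathcal H_L$ is the direct sum of the restrictions of the forms of degrees $L$ and $L-1$, which have opposite parity. For $A$ and $Z$ as in Theorem 2.1, this gives

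$$h_Z(L)\le\operatorname{rank}S^A_L\le2h_Z(L),\qquad h_Z(L-1)=|Z|\ \Longrightarrow\ S_L^A\text{ is surjective}. \tag{3}$$

For the implication, extend the data to the directions $\pm x/|x|$ and interpolate the even and odd parts separately.

## B AUXILIARY FORMS ON VARIETIES OF HIGH DEGREE

In Sections B and C, $\lambda\ge2$ is an integer, $q\ge2$, and $q^\lambda\ge2^{r+1}R$.

**Proposition B.1.** *There is a constant $c_0=c_0(r)$ with the following property. Let $Y\subset\mathbb P^r$ be an irreducible component of the common zero set of some forms of degree at most $D$, and suppose $\deg Y>\lambda^{c_0}$. Then some form of degree at most $(\lambda q)^{c_0}D$ vanishes at all rational points of $Y$ of height at most $R$, but not on all of $Y$.*

Write $k=\dim Y$ and $d=\deg Y$. Since $d>1$, we have $1\le k<r$. Set

$$T=2rD,\qquad s=h_Y(T),\qquad K=2(4r\lambda)^r,\qquad e=(r+1)K.$$

By (H2), $s\ge dD^k$.

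### B.1 RESIDUE CLASSES OF LOW MULTIPLICITY

Fix a prime $p\ge q$ and an extension $|\cdot|_p$ of the $p$-adic absolute value to $\overline{\mathbb Q}$. Let $\mathcal O$ be its valuation ring and $\|\cdot\|$ the associated maximum norm. A bar denotes reduction to $\overline{\mathbb F}_p$.

Call a $(k+2)\times(r+1)$ matrix $\pi$ over $\mathcal O$ *admissible* if $\|\pi y\|=\|y\|$ for all $y\in\widehat Y$. **Every lift of a generic matrix $\bar\pi$ is admissible.** Indeed, any $k+2$ coordinates satisfy a homogeneous relation on $\widehat Y$, and this relation can be scaled to have non-zero reduction. So the reductions of the points of norm one in $\widehat Y$ lie in a cone of dimension at most $k+1$. The kernel of a generic $\bar\pi$ meets this cone only at $0$.

An admissible $\pi$ defines a finite map, of some degree $b$, from $Y$ onto a hypersurface $\{F=0\}\subset\mathbb P^{k+1}$. Here $F$ is irreducible of degree $d'=d/b$. We scale $F$ so that its coefficients lie in $\mathcal O$ and $\bar F\ne0$.

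For $a\in\mathbb P^r(\mathbb F_p)$, let $Y_a$ be the set of rational points of $Y$ of height at most $R$ which reduce to $a$. Call $a$ *bad* if every form of degree $T$ vanishing on $Y_a$ vanishes on $Y$. In particular, $Y_a\neq\emptyset$ for bad $a$.

**Lemma B.2.** *If $a$ is bad and $\pi$ is admissible, then $\bar F$ has multiplicity greater than $d'/K$ at $\bar\pi(a)$.*

*Proof.* Suppose the multiplicity $\mu$ is at most $d'/K$. Choose monomials $\phi_1,\dots,\phi_s$ of degree $T$ which are linearly independent on $Y$. Since $a$ is bad, there are primitive integer vectors $y_1,\dots,y_s$ representing points of $Y_a$ such that $\Delta=\det(\phi_i(y_j))\ne0$. As $s\le(T+1)^r\le2^{rT}$,

$$|\Delta|\le s^sR^{Ts}\le(2^rR)^{Ts}<p^{\nu},\qquad\text{where }\nu=\lambda Ts.$$

We obtain a contradiction by showing that $p^\nu$ divides $\Delta$.

*Step 1: coordinates.* Choose a vector over $\overline{\mathbb F}_p$ at which neither $\bar F$ nor the lowest Taylor term of $\bar F$ at $\bar\pi(a)$ vanishes. Compose $\pi$ with an element of $\mathrm{GL}_{k+2}(\mathcal O)$ which makes this the last basis vector, and write $\pi=(t_0,\dots,t_k,u)$. After scaling by a unit, $F$ is monic of degree $d'$ in $u$, and $\bar F(\bar t(a),U)$ has a root of order exactly $\mu$ at $\bar u(a)$. Since $\bar\pi(a)$ is a non-zero root of $\bar F$, we have $\bar t(a)\ne0$, say $\bar t_0(a)\ne0$.

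Let $X=\{y\in\widehat Y:t_0(y)=1\}$. The forms $t_0,\dots,t_k$ have no common zero on $Y$, so $\tau=(t_1,\dots,t_k):X\to\mathbb A^k$ is finite of degree $d$. If $\tau(y)\in\mathcal O^k$, then $u(y)\in\mathcal O$ because $F$ is monic. Admissibility therefore gives

$$y\in X,\quad\tau(y)\in\mathcal O^k\ \Longrightarrow\ y\in\mathcal O^{r+1}. \tag{4}$$

Divide each $y_j$ by the unit $t_0(y_j)$. This preserves $|\Delta|_p$, and now $y_j\in X$ and $y_j-y_1\in p\,\mathcal O^{r+1}$.

*Step 2: a generic fibre.* The set $\tau(y_1)+p\,\mathcal O^k$ is Zariski dense. Choose $\tau_*$ in it such that $\tau$ is étale over $\tau_*$, with exactly $b$ points of the fibre above each root of $F(1,\tau_*,U)$. Call a point of this fibre *near* if it has the same reduction as $y_1$, and *far* otherwise. There are at most $b\mu\le d/K$ near points.

For each far point $y'$, choose a coordinate $i$ in which the reductions of $y'$ and $y_1$ differ. Let $\Psi(x)$ be the product of the factors $(x_i-y'_i)^\nu$, one for each far point. By Eq. 4, $\Psi$ has coefficients in $\mathcal O$, and $|\Psi(y_j)|_p=1$ for all $j$. On $X^s$, define

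$$\Phi(x^1,\dots,x^s)=\det\big(\phi_i(x^j)\big)\prod_{j=1}^s\Psi(x^j).$$

*Step 3: $\Phi$ vanishes to order at least $\nu$ at every point over $(\tau_*,\dots,\tau_*)$.* If one of the $s$ entries of the point is far, this follows from the factor $\Psi$. Otherwise, expand column $j$ of the determinant as a power series in the local coordinates $\tau(x^j)-\tau_*$. Each coefficient vector depends only on a near point and a multi-index. A non-zero term in the multilinear expansion therefore uses $s$ distinct such pairs. The number of pairs whose multi-index has degree less than $2\lambda T$ is at most

$$\frac dK(2\lambda T)^k\le\frac{dD^k}2\le\frac s2.$$

So every non-zero term has degree at least $\frac s2\cdot2\lambda T=\nu$.

*Step 4: from vanishing to divisibility.* The variety $X^s$ is irreducible and finite of degree $J=d^s$ over $\mathbb A^{ks}$. Since the base is normal, the characteristic polynomial $U^J+\sum_if_iU^{J-i}$ of $\Phi$ has polynomial coefficients $f_i$. Over the étale locus, $\pm f_i$ is the $i$-th elementary symmetric function of the branches of $\Phi$. By Step 3, $f_i$ vanishes to order at least $i\nu$ at $(\tau_*,\dots,\tau_*)$.

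By Eq. 4, $|f_i|_p\le1$ on $\mathcal O^{ks}$ outside a hypersurface. The residue field is infinite, so $f_i$ has coefficients in $\mathcal O$. Its Taylor expansion then gives $|f_i(\tau(y_1),\dots,\tau(y_s))|_p\le|p|_p^{i\nu}$. Every root of a monic polynomial with such coefficients has absolute value at most $|p|_p^\nu$. Hence $|\Delta|_p=|\Phi(y_1,\dots,y_s)|_p\le|p|_p^\nu$. $\square$

### B.2 RESIDUE CLASSES OF HIGH MULTIPLICITY

**Lemma B.3.** *Let $f\neq0$ be a form of degree $d'\ge1$ in $m$ variables over $\overline{\mathbb F}_p$. Some non-zero form of degree at most $mK$ vanishes at every point where $f$ has multiplicity at least $d'/K$.*

*Proof.* Let $Q>d'$ be a power of $p$, and put $j=\lceil mQK/d'\rceil$. Write $f^j=\sum_\alpha x^\alpha g_\alpha^Q$, where $\alpha\in\{0,\dots,Q-1\}^m$ and the $g_\alpha$ are forms.

At each point $z$ in question, $f^j$ has multiplicity at least $mQ$. It therefore lies in the ideal generated by the $(x_i-z_i)^Q$. Modulo this ideal, $g_\alpha^Q\equiv g_\alpha(z)^Q$, and the monomials $x^\alpha$ are linearly independent. Thus $g_\alpha(z)=0$ for all $\alpha$. Some $g_\alpha$ is non-zero, and its degree is at most $jd'/Q<mK+1$. $\square$

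*Proof of Proposition B.1.* Let $s'\le(e+1)^r\le2^{re}$ be the number of monomials of degree $e$ in $k+2$ variables. For a prime $p\ge q$, form the matrix of their values at the vectors $\bar\pi(a)$, where $a$ runs over representatives of the bad classes. By Lemmas B.2 and B.3, this matrix has rank less than $s'$ for generic $\bar\pi$. The condition is closed, so it holds for *every* $\bar\pi$, including all coordinate projections.

Choose $c_0$ large enough that $d>e^r$. We claim that there are $k+2$ coordinates in which no non-zero form of degree $e$ vanishes on $Y$. Suppose not, and let $x_0,\dots,x_k$ be algebraically independent on $\widehat Y$. For each $j>k$, there is then a relation of degree $e$ among $x_0,\dots,x_k,x_j$. Any irreducible variety which contains $Y$ and satisfies these relations has dimension $k$. So $Y$ is a component of their zero set, and Bézout's inequality gives $d\le e^{r-k}$, a contradiction. Fix such $k+2$ coordinates.

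Let $\mathcal P$ consist of the $\lambda es'$ smallest primes $p\ge q$. Consider the rational points of $Y$ of height at most $R$ which reduce to a bad class for every $p\in\mathcal P$. Evaluate the $s'$ monomials in the chosen coordinates at any $s'$ of these points. The resulting determinant is divisible by every $p\in\mathcal P$, and its absolute value is at most $(2^rR)^{es'}<q^{\lambda es'}$. Hence it is zero. So one non-zero form of degree $e$ in these coordinates vanishes at all these points, and it does not vanish on $Y$.

Each remaining point lies in a class which is not bad for some $p\in\mathcal P$. Each such class is covered by a form of degree $T$ which does not vanish on $Y$. Since $Y$ is irreducible, the product of all these forms does not vanish on $Y$ either. Its degree is at most $e+T\sum_{p\in\mathcal P}(p+1)^r$. All primes in $\mathcal P$ are at most $2(q+\lambda es')^2$, so the degree is at most $(\lambda q)^{c_0}D$ for large $c_0$. $\square$

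## C PROOF OF THE RANK FORMULA

Put $\Lambda_0=\lambda^{c_0}$ and $\Lambda=\lceil(\lambda q)^{c_0}\rceil$. Proposition B.1 cannot simply be iterated, because the subvarieties it produces need not satisfy its hypothesis for a comparable $D$. Instead, we apply it once, to an extremal variety at a well-chosen degree.

**Proposition C.1.** *Let $Z\subset\mathbb P^r(\mathbb Q)$ be a non-empty set of points of height at most $R$, each carrying a positive weight. Write $v(X)$ for the total weight of $Z\cap X$. Suppose that an integer $t_0\ge1$ satisfies $v(W)\le\deg W\cdot t_0^{\dim W}$ for all simple $W$. Then there is a multiple $t\le(\lambda q)^{c_1}t_0$ of $t_0$ such that*

$$v(Z')\le C_1\,h_{Z'}(t)\qquad\text{for all }Z'\subset Z.$$

*Here $C_1=(r+1)(2r)^r$, and $c_1$ depends only on $r$.*

*Proof.* For $t\ge t_0$ and $0\le k\le r$, define the positive numbers

$$\varphi(t)=\max_{\emptyset\ne Z'\subset Z}\frac{v(Z')}{h_{Z'}(t)},\qquad a_k=\sup_{\substack{Y\text{ irreducible}\\ \dim Y=k}}\frac{v(Y)}{\deg Y}.$$

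We have $v(Y)\le\varphi(t)h_Y(t)$ for every $Y$, so (H1) gives

$$a_k\le2^r\varphi(t)\,t^k. \tag{5}$$

Let $Z'$ attain $\varphi(t)$, and let $X$ be the common zero set of all forms of degree $t$ which vanish on $Z'$. Then $h_X(t)=h_{Z'}(t)$. Let $X_k$ be the union of the $k$-dimensional components of $X$. By (H2) and (H3), the sum over all components $Y$ of $X$ satisfies

$$\sum_Y\deg Y\cdot t^{\dim Y}\le\sum_kh_{X_k}(2rt)\le C_1h_{Z'}(t).$$

These components cover $Z'$. Hence one of them, of dimension $k$ say, satisfies

$$v(Y)\ge C_1^{-1}\varphi(t)\deg Y\cdot t^k. \tag{6}$$

Suppose that $\varphi(t)>C_1$. Then $Y$ is not simple, and in particular $1\le k<r$. By Proposition B.1 and Bézout's theorem, $Z\cap Y$ is covered by irreducible varieties of dimension $k-1$ and total degree at most $\Lambda t\deg Y$. Thus $v(Y)\le a_{k-1}\Lambda t\deg Y$, and Eq. 6 gives

$$a_k\ge\frac{\varphi(t)t^k}{C_1},\qquad a_{k-1}\ge\frac{\varphi(t)t^{k-1}}{C_1\Lambda}.$$

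Put $C_2=2^rC_1$. Together with Eq. 5, these bounds show that

$$a_k/a_{k-1}\in[\,t/C_2,\ C_2\Lambda t\,].$$

For $t=t_0(2C_2^2\Lambda)^i$, with $0\le i<r$, these $r$ intervals are disjoint. There are only $r-1$ ratios $a_k/a_{k-1}$ with $1\le k<r$, and they do not depend on $t$. So $\varphi(t)\le C_1$ for one of these values of $t$. $\square$

*Proof of Theorem 2.1.* Since $|Z|\le(2R+1)^n$ and $R\le q^\lambda$, the number $\ell=1+\ln|Z|$ is bounded by a power of $\lambda q$.

*Part 1.* By (H1), $h_Z(L)\le2^r\operatorname{cov}(Z,L)$. With Eq. 3, this gives the upper bound.

For the lower bound, call $\deg W\cdot L^{\dim W}$ the cost of $W$, and cover $Z$ greedily. At each step, choose a simple $W$ with the smallest cost per newly covered point, and assign this ratio as a price to each new point. The prices sum to the cost of the cover, which is at least $\operatorname{cov}(Z,L)$.

Now take any simple $W$, and list the points of $Z\cap W$ in the order in which they were covered. When the $j$-th last point was covered, $W$ still contained at least $j$ uncovered points. So the price of that point is at most $1/j$ times the cost of $W$. Summing over $j$ shows that the weights $v=\text{price}/\ell$ satisfy the hypothesis of Proposition C.1 with $t_0=L$. By (H3),

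$$\operatorname{cov}(Z,L)\le\ell\,v(Z)\le\ell\,C_1h_Z(t)\le\ell\,C_1(\lambda q)^{rc_1}h_Z(L),$$

and Eq. 3 completes the proof.

*Part 2.* If $S_L^A$ is surjective, so is its restriction to $A\cap\widehat W$. Eq. 3 and (H1) then give $|Z\cap W|\le2\deg W\cdot(L+1)^{\dim W}$. Hence $\varrho(Z)\le2(L+1)$.

Conversely, apply Proposition C.1 with unit weights and $t_0=\varrho(Z)$. Call $I\subset Z$ *independent* if $h_I(t)=|I|$. Every $Z'\subset Z$ contains an independent subset with at least $|Z'|/C_1$ points. Removing such subsets repeatedly partitions $Z$ into $J\le C_1\ell$ independent sets.

Fix $z_0\in Z$, and let $I$ be one of these sets with $z_0$ removed. We construct a form of degree $t+1$ which vanishes on $I$ but not at $z_0$. Scale the points of $Z$ so that some linear form $l_0$ equals $1$ on all of them. Let $f_z$, for $z\in I$, be forms of degree $t$ with $f_z(z')=\delta_{zz'}$ on $I$.

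- If $f_z(z_0)\ne0$ for some $z$, multiply $f_z$ by a linear form which vanishes at $z$ but not at $z_0$.
- Otherwise, take $l_0\,(l_0^t-\sum_zf_z)$.

The product of these forms over the $J$ sets vanishes on $Z\setminus\{z_0\}$ but not at $z_0$. Therefore $h_Z(J(t+1))=|Z|$, and Eq. 3 applies. $\square$

## D GRID POINTS IN SHELLS

For $n=2$, Theorem 3.1 is trigonometric interpolation: the rank is $\min(N,2L+1)$. Assume from now on that $n\ge3$. The constants in $\ll$ and $O(\cdot)$ depend only on $n$, $\varepsilon$ and the stated degree bounds. We use three results.

**(C1)** (Pila, 1995) An irreducible curve of degree $d$ in $\mathbb A^n$ has $O(R^{1/d+\varepsilon})$ integer points in $[-R,R]^n$.

**(C2)** (Vermeulen, 2023, Theorem 1.2) Let $Y\subset\mathbb A^n$ be irreducible, defined over $\mathbb Q$, of dimension $k\ge2$ and degree $d\ge4$. Suppose $Y$ is not the preimage of a curve under a $\mathbb Q$-linear map $\mathbb A^n\to\mathbb A^{n-k+1}$. Then $Y$ has $O(R^{k-1+\varepsilon})$ integer points in $[-R,R]^n$.

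**(C3)** (Yomdin's parametrization; see Gromov, 1987) A real algebraic subset of $\mathcal S^{n-1}$ of dimension at most one, defined by equations of bounded degree, is covered by $O(1)$ maps $(0,1)\to\mathbb R^n$ with first and second derivatives $O(1)$.

### D.1 SUBVARIETIES OF A SPHERE

**Lemma D.1.** *Let $1\le m\le R^2$, and let $Y$ be an irreducible variety of bounded degree and dimension $k$ inside the quadric $\sum x_i^2=m$. The number of integer points on $Y$ is $O(R^{1/4+\varepsilon})$ if $k=1$, and $O(R^{k-1+\varepsilon})$ if $k\ge2$. Any affine plane contains $O(R^\varepsilon)$ integer points of the quadric.*

*Proof.* We start with planes, and may assume that there are three non-collinear integer points. Their differences yield two orthogonal integer vectors $u,u'$ of size $R^{O(1)}$ parallel to the plane. A point $x$ of the plane is determined by $u\cdot x$ and $u'\cdot x$. On the quadric, the quantity

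$$(|u'|^2\,u\cdot x)^2+|u|^2|u'|^2(u'\cdot x)^2$$

is a constant positive integer of size $R^{O(1)}$. In an imaginary quadratic field, the number of integers of a given norm is at most six times the number of divisors of that norm. This is $O(R^\varepsilon)$.

For general $Y$ we use induction on $k$. If $Y$ is not defined over $\mathbb Q$, its integer points lie in its intersection with a distinct Galois conjugate. This intersection has lower dimension and bounded degree.

Now let $Y$ be defined over $\mathbb Q$, with degree $d$. Intersect its projective closure with the hyperplane at infinity and with $k-1$ generic real hyperplanes. The result is a zero-cycle of degree $d$, invariant under complex conjugation. It lies on $\sum x_i^2=0$, so it has no real point, and $d$ is even.

If $d=2$, the integer points of $Y$ span an affine space of dimension at most $k+1$. Fixing at most $k-1$ suitable coordinates places them in $O(R^{k-1})$ planes. If $d\ge4$, we apply (C1) or (C2). The hypothesis of (C2) holds because the quadric contains no line with a non-zero rational direction. $\square$

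### D.2 CONES IN A SHELL

Let $A$ be a shell with $N\ge1$ points. While $A$ lies on a single sphere and all its coordinates are even, replace it by the shell $A/2$. This changes neither $N$ nor the directions. Let $m_1\le m_2$ be the extreme values of $|x|^2$ on $A$, and put

$$R=\sqrt{m_2},\qquad g=m_2-m_1+1.$$

Then $g\le3R$ and $m_1\gg R^2$, and the norms on $A$ vary by at most $g/R$.

**Lemma D.2.** $N\gg gR^{n-2-\varepsilon}$.

*Proof.* Call $m\ge1$ *good* if $n\ge5$, or if $n=4$ and $8\nmid m$, or if $n=3$ and $m\not\equiv0,4,7\pmod 8$. A good $m$ has $\gg m^{(n-2-\varepsilon)/2}$ representations as a sum of $n$ squares, by classical results of Hardy, Jacobi and Siegel (Grosswald, 1985).

If $m_1$ is not good, then $4\mid m_1$ and all its representations have even coordinates. By our normalization, $m_1+1\le m_2$ in this case. Every $m\equiv1\pmod4$ is good. Hence $[m_1,m_2]$ contains at least $\max(1,\lfloor g/4\rfloor)\ge g/8$ good integers. $\square$

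**Lemma D.3.** *If $W\subset\mathbb P^{n-1}$ is irreducible, of bounded degree and of dimension $1\le k\le n-2$, then*

$$|A\cap\widehat W|\ll R^{k+\varepsilon}(g/R)^{\frac k{n-1}}=R^\varepsilon\,(gR^{n-2})^{\frac k{n-1}}.$$

*Proof.* The cone $\widehat W$ meets each of the $g$ spheres in a variety of bounded degree and dimension at most $k$. If $k\ge2$, or if $W$ is a line, Lemma D.1 gives $O(gR^{k-1+\varepsilon})$ points in total. This suffices because $g/R\le3$.

It remains to treat a curve $W$ which is not a line. Here Lemma D.1 gives $O(gR^{1/4+\varepsilon})$ points. We claim the second bound

$$|A\cap\widehat W|\ll g+R^{2/3}. \tag{7}$$

Every line contained in $\widehat W$ passes through the origin, since otherwise $\widehat W$ would be a plane. Such a line has at most two points of $A$. Hence *every* line contains $O(1)$ points of $A\cap\widehat W$.

Let $\eta>0$ be a small constant, and put $\delta=\eta\min(1/g,R^{-2/3})$. Apply (C3) to $\widehat W\cap\mathcal S^{n-1}$, and cut the parameter intervals into pieces of length at most $\delta$. Cut the range of norms into pieces of length at most $\eta g/R$. This divides $A\cap\widehat W$ into $O(1/(\eta\delta))$ groups.

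By Taylor's formula, each group lies within distance $\theta=O(R\delta^2+\eta g/R)$ of a segment of length $O(R\delta)$. Any three of its points therefore span a triangle of area $O(R\delta\theta+\theta^2)=O(\eta^2)$. A non-degenerate triangle with integer vertices has area at least $1/2$. So, for small fixed $\eta$, each group is collinear and has $O(1)$ points. This proves Eq. 7.

Combining the two bounds,

$$|A\cap\widehat W|\ll g+\min(gR^{1/4+\varepsilon},R^{2/3})\ll g+(gR^{11/12+\varepsilon})^{1/2}\ll R^{1+\varepsilon}(g/R)^{1/2}.$$

This suffices because $n\ge3$ and $g/R\le3$. $\square$

*Proof of Theorem 3.1.* Apply Theorem 2.1 with a fixed $\lambda\ge\max(2,c/\varepsilon)$ and $q=2^nR^{1/\lambda}$. Simple varieties then have bounded degree, and $(\lambda q)^c\ll R^\varepsilon$. Lemmas D.2 and D.3 give $\varrho(Z)\ll R^{2\varepsilon}N^{1/(n-1)}$; the dimensions $0$ and $n-1$ are immediate. Lemma D.2 also gives $R\ll N^2$. Hence $S_L^A$ is surjective for all $L\ge t$, for some $t\ll N^{1/(n-1)+6\varepsilon}$.

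Now suppose that $S^A_L$ is not injective. Since $A=-A$, the even or odd part of an element of its kernel gives a non-zero form of degree at most $L$ which vanishes on $Z$. Apply (H1) to this hypersurface. With Eq. 3, we get

$$N=\operatorname{rank}S^A_t\le2h_Z(t)\le2L\,(t+1)^{n-2}.$$

Thus $L\gg N^{1/(n-1)-6(n-2)\varepsilon}$. Renaming $\varepsilon$ completes the proof. $\square$

## E FROM SHELLS TO STEERABLE KERNELS

**Lemma E.1.** *For algebraic $w$ and $\sigma$, the rank of $\mathcal B$ on $\Omega$ is at least $1+\sum_{i\ge1}\operatorname{rank}S^{A_i}_{L_i}$.*

*Proof.* The rank does not depend on the basis of harmonics, so we use harmonic polynomials with rational coefficients. Group the rows of the sampling matrix by the sets $A_i$, and its columns by rings. The origin and ring $0$ form a non-zero $1\times1$ block. In each diagonal block, select an invertible submatrix of maximal size. Let $\Delta(\sigma)$ be the minor of the full matrix on all the selected rows and columns.

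Divide the row of $x\in A_i$ by $\omega_i(|x|)$, and let $\sigma\to0$. The ratio $\omega_{i'}(|x|)/\omega_i(|x|)$ equals $1$ if $i'=i$, or if $i'=i-1$ and $|x|=(i-\frac12)w$. In all other cases it tends to $0$. The limit matrix is block triangular with invertible diagonal blocks, so $\Delta$ is not identically zero.

Expanding the determinant gives $\Delta(\sigma)=\sum_\alpha c_\alpha e^{-\alpha/\sigma^2}$. The exponents $\alpha$ are distinct algebraic numbers, and the coefficients $c_\alpha$ are algebraic and not all zero. By the Lindemann–Weierstrass theorem, exponentials of distinct algebraic numbers are linearly independent over $\overline{\mathbb Q}$. Hence $\Delta(\sigma)\ne0$ for every algebraic $\sigma>0$. $\square$

*Proof of Theorem 3.2.* By Theorem 3.1, the lower bound in Lemma E.1 equals $|\mathcal B|$ in the first case and $|\Omega|$ in the second. So restriction from $V=\operatorname{span}\mathcal B$ to $\Omega$ is injective or surjective, respectively.

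Injectivity passes to every space of kernels with entries in $V$, including the $G$-steerable ones. For surjectivity, extend a discrete $G$-steerable kernel to a kernel $K$ with entries in $V$. Then average $\rho_{\rm out}(g)^{-1}K(g.x)\rho_{\rm in}(g)$ over $g\in G$. The average is $G$-steerable, and it has entries in $V$ because $V$ is $\mathrm O(n)$-invariant. It has the same samples because $G$ preserves $\Omega$. $\square$

*Proof of Corollary 3.3.* The cube is contained in $\Omega$. On each $A_i$, the function $|x|^2$ takes at most $1+2nR^2/M$ values. Each value is taken $O(R^{n-2+\varepsilon})$ times, as one sees by fixing $n-2$ coordinates and using the divisor bound. Hence $N_i\ll R^{\varepsilon}L_*^{n-1}$, and Theorem 3.2 applies after renaming $\varepsilon$.

Conversely, the $R$ points of the cube on a positive coordinate axis share one direction, so at least $R$ profiles are needed. On the cube, the profiles span a space of dimension at most $\min(M+1,nR^2+1)$. Since $\dim\mathcal H_L\le2(L+1)^{n-1}$, spanning requires

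$$2(L+1)^{n-1}\min(M+1,nR^2+1)\ge(2R+1)^n,$$

which gives $L+1\ge c_nL_*$. $\square$
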